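# Learning Distributional Counterfactuals at the Optimal Rate for Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional counterfactual explanation (DCE) edits a population so that the outputs of a black-box model follow a prescribed target distribution. Existing solvers edit a finite sample and leave open what can be achieved on the population. We determine the answer for every target. For arbitrary models and admissible actions, the minimax $p$-Wasserstein error of a policy learned from $n$ individuals equals, up to constants depending only on $p$, the expected distance between the target and its own $n$-point Bayesian bootstrap. The input dimension and the regularity of the model play no role. For scalar outputs, this is the rate at which $n$ independent draws from the target approximate it. The upper bound follows from a procedure that extends any sample-level solver to unseen individuals. The same procedure gives quantile bands that remain valid after optimization, and meets sliced Wasserstein and recourse-cost budgets at the dimension-free rate $n^{-1/2}$.

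## 1 Background

A counterfactual explanation describes a change of input that changes a model's decision (Wachter et al., 2017). You et al. (2025) lifted this question to distributions. They seek inputs that resemble the factual ones in sliced Wasserstein distance and whose outputs are close to a target in Wasserstein distance, with statistical confidence in both statements.

**Motivation and Challenges** Suppose that a DCE solver edits one hundred loan applications and produces a desired risk profile. The lender wants this profile among all applicants, but the solver prescribes nothing for the next one. The edited points were also optimized jointly, so confidence bands for independent samples do not apply to them directly.

The usual remedies need structure that a black box lacks. Nearby individuals may have unrelated options, which defeats interpolation. The class of admissible policies can have infinite VC dimension, which defeats uniform convergence. Related work is discussed in Appendix A.

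**Main Contribution** Let $\nu$ be the target. Draw $Y_1,\dots,Y_n$ independently from $\nu$, and draw independent weights $D=(D_1,\dots,D_n)$ uniformly from the probability simplex. Theorem 5.1 shows that the minimax error of steering a population to $\nu$ satisfies
$$
M_n(\nu)\ \asymp_p\ \mathbb E\,W_p\Big(\sum_{j=1}^nD_j\delta_{Y_j},\ \nu\Big).
$$
This holds for each $n$, each $p\ge1$ and each individual target with a finite $p$-th moment, with no logarithmic loss. The output space may be any proper metric space.

The same quantity bounds the price of extending an arbitrary solver out of sample (Theorem 3.2). The guarantee persists under proximity and cost constraints (Theorem 4.1).

## 2 Preliminaries and Problem Setup

**Wasserstein Distances** Let $(\mathcal Y,\rho)$ be a proper metric space, meaning that its closed balls are compact. Examples are $\mathbb R^s$ with any norm and all compact spaces. For $p\ge1$, $W_p^p(\mu,\nu)$ is the least value of $\int\rho^p$ over couplings of $\mu$ and $\nu$. On $\mathbb R^d$, put $SW_2^2(\mu,\nu)=\int W_2^2(\theta\sharp\mu,\theta\sharp\nu)\,d\sigma(\theta)$, where $\sigma$ is uniform on the unit sphere. Both $W_p^p$ and $SW_2^2$ are jointly convex.

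For any law $\mu$, write $\mu_l$ for the empirical measure of $l$ independent draws. The constant $C$ depends only on $p$ and may change between occurrences.

**Problem Formulation** The input space $\mathcal X$ is standard Borel, and the model $b:\mathcal X\to\mathcal Y$ is Borel. An individual $x$ may be moved to any point of a set $A(x)\ni x$, where $A$ has a Borel graph. These sets encode immutable features and limits on recourse.

A *policy* is a Markov kernel $K$ with $K(x,A(x))=1$. For a population $P$, it induces the joint law $\pi_K=P\otimes K$ of a factual $x$ and its counterfactual $z$, and the law $\mu_K$ of the output $b(z)$. Kernels may be universally measurable, which permits the selection of approximate minimizers (Bertsekas and Shreve, 1978, Proposition 7.50).

Fix a target $\nu$ with a finite $p$-th moment. Call $P$ *feasible* if $\mu_K=\nu$ for some policy $K$. A learner knows $(b,A,\nu)$, observes $S=(X_1,\dots,X_n)\sim P^n$, and returns a policy $\hat K$. Define
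$$
M_n(\nu)=\sup_{(\mathcal X,b,A)}\ \inf_{\text{learners}}\ \sup_{P\text{ feasible}}\ \big\|W_p(\mu_{\hat K},\nu)\big\|_{L^p}.
$$
The $L^p$ norm is taken over the sample and any randomness of the learner. Thus the error is measured for the policy actually learned, before averaging over samples.

**Two Benchmarks** The random measure $\nu_n^D=\sum_jD_j\delta_{Y_j}$ is the Bayesian bootstrap of Rubin (1981). Put
$$
\beta_n=\mathbb E\,W_p(\nu_n^D,\nu),\qquad e_n=\|W_p(\nu_n,\nu)\|_{L^p}.
$$
Both depend on the target alone and can be simulated before any data are collected.

## 3 Theoretical Foundations of Out-of-Sample DCE

Set $m=\lceil n/2\rceil$ and $k=n-m+1$, so that $n/2\le m\le k\le n$. A *solver* maps $\mathbf x\in\mathcal X^m$ measurably to laws $s_i(\mathbf x)$ on $A(x_i)$, for $i\le m$. Its in-sample plan is
$$
\pi[\mathbf x]=\frac1m\sum_{i=1}^m\delta_{x_i}\otimes s_i(\mathbf x),
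$$
with output law $\mu[\mathbf x]$. For a randomized optimizer, $s_i(\mathbf x)$ is the law of its $i$-th edited point. We assume no stability, symmetry or optimality.

> **Algorithm 1: Subsample, insert, solve**
>
> **Input:** sample $S$, a solver, a new individual $x$.
> 1. Draw a uniform ordered tuple $T$ of $m-1$ distinct indices in $[n]$, and an independent uniform position $i\in[m]$.
> 2. Insert $x$ at position $i$ of $(X_j)_{j\in T}$, obtaining $\mathbf x$.
> 3. **Return** $z\sim s_i(\mathbf x)$.

The algorithm defines a policy $\hat K$ that uses one solver call per individual. Write $\hat\pi=\pi_{\hat K}$ and $\hat\mu=\mu_{\hat K}$. Let $\bar\pi$ be the average of the in-sample plans over all ordered $m$-subsamples of $S$. The law $\hat\pi$ involves the unknown $P$, whereas $\bar\pi$ depends only on the data.

**A Holdout Representation** These two laws are conditional expectations of a distribution and an independent sample from it.

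**Proposition 3.1.** *There are a random law $\pi^\circ$ and an empirical measure $\pi^\circ_k$ of $k$ conditionally independent draws from it such that*
$$
\hat\pi=\mathbb E[\pi^\circ\mid S],\qquad \bar\pi=\mathbb E[\pi^\circ_k\mid S].
$$
*This also holds if the solver attaches an auxiliary label to each counterfactual.*

**Guarantees After Optimization** By Jensen's inequality, convex deviation bounds for independent samples pass to the pair $(\hat\pi,\bar\pi)$. A direct application to $W_p^p$ would give the sampling error of the output law of $\pi^\circ$, which need not resemble the target. Part 1 below replaces that error by $\beta_n$.

**Theorem 3.2.** *For every model, action sets, population and solver, the following hold.*

1. *The output law satisfies*
$$
\|W_p(\hat\mu,\nu)\|_{L^p}\le\big\|W_p(\mu[X_1,\dots,X_m],\nu)\big\|_{L^p}+C\beta_n .
$$
2. *For every fixed Borel $g:\mathcal X^2\to\mathbb R$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
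$$
\sup_t|\hat\pi(g\le t)-\bar\pi(g\le t)|\le\sqrt{\log(2e/\alpha)/n}.
$$

For scalar outputs, take $g=b(z)$ in Part 2. For slices, take $g=\langle\theta,z\rangle$ and use a union bound over the chosen directions. This supplies quantile bands of the kind used by You et al. (2025), now valid for an optimized policy on the population.

## 4 Optimization Under Proximity Constraints

Let $p=2$, let $\mathcal X$ lie in the unit ball of $\mathbb R^d$, and let $c:\mathcal X^2\to[0,1]$ be any Borel recourse cost. For a joint law with marginals $\pi^{(1)},\pi^{(2)}$, define
$$
\Phi(\pi)=\max\Big\{d\,SW_2^2(\pi^{(1)},\pi^{(2)})-U_x,\ \int c\,d\pi-U_c\Big\}.
$$
The factor $d$ makes a translation by $v$ cost $|v|^2$. Without it, additive bounds would be vacuous in high dimension. The constrained problem asks for a policy with
$$
\Phi(\pi_K)\le0,\qquad W_2^2(\mu_K,\nu)\le U_y. \tag{1}
$$

If $U_y=0$, fix any positive $\gamma\ge\beta_n$. If $U_y>0$, assume $\operatorname{diam}\mathcal Y\le1$ and put $\gamma=\beta_n+n^{-1/2}$. Consider the convex in-sample objective
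$$
J=n\,\Phi(\pi[\mathbf x])_+^2+\gamma^{-2}\Big(W_2(\mu[\mathbf x],\nu)-\sqrt{U_y}\Big)_+^2 .
$$

**Theorem 4.1.** *Suppose that (1) has a solution and that the solver minimizes $J$ to within $1$. Then Algorithm 1 satisfies*
$$
\|\Phi(\hat\pi)_+\|_{L^2}\le\frac{C}{\sqrt n},\qquad
\|W_2(\hat\mu,\nu)\|_{L^2}\le\sqrt{U_y}+C\gamma,
$$
*where $C$ is an absolute constant.*

The weights in $J$ are explicit, so no balancing parameter has to be searched for.

## 5 Minimax Rate Analysis

**Theorem 5.1.** *For every $p\ge1$ there is $C<\infty$ such that, for every proper metric space $\mathcal Y$, every target $\nu$ with a finite $p$-th moment, and every $n\ge1$,*
$$
C^{-1}\beta_n\le M_n(\nu)\le C\beta_n .
$$
*More precisely:*

1. *If the solver minimizes $W_p(\mu[\mathbf x],\nu)$ to within $\eta$, then for every population, feasible or not,*
$$
\|W_p(\hat\mu,\nu)\|_{L^p}\le\inf_KW_p(\mu_K,\nu)+C\beta_n+\eta .
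$$
2. *There is a triple $(\mathcal X,b,A)$, depending only on $\mathcal Y$, on which every learner has error at least $\beta_n/C$ for some feasible population.*

For finite action lists and a finitely supported target, the solver in Part 1 is a transportation linear program. Its costs are $\min_{z\in A(x_i)}\rho(b(z),y)^p$.

The next result evaluates the benchmark.

**Proposition 5.2.** *For every target,*
$$
C^{-1}e_n\le\beta_n\le\min\Big\{\Big(\frac1n\sum_{l=1}^ne_l^p\Big)^{1/p},\ C\log(2n)\,e_n\Big\}.
$$
*If $\mathcal Y\subseteq\mathbb R$, then $\beta_n\le4e_n$, and hence $M_n(\nu)\asymp_pe_n$.*

For scalar scores, steering an unknown population through a black box is therefore as accurate as drawing $n$ points from the target itself, and no more accurate in the worst case. Known values of $e_n$ (Bobkov and Ledoux, 2019; Fournier and Guillin, 2015) give the following orders for $p=2$.

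| Target | Order of $M_n(\nu)^2$ as $n\to\infty$ |
|---|---|
| Bernoulli$(1/2)$ | $n^{-1/2}$ |
| Uniform on $[0,1]$ | $n^{-1}$ |
| Standard Gaussian on $\mathbb R$ | $n^{-1}\log\log n$ |
| Uniform on $[0,1]^s$, fixed $s\ge5$ | $n^{-2/s}$ |

## 6 Conclusions

Over arbitrary models and action sets, the statistical difficulty of a distributional counterfactual is determined by its target. Re-solving on a random half of the data, with the new individual inserted, attains the optimal rate. The resulting policies are randomized, and their optimality requires a near-optimal in-sample solver, although Theorem 3.2 does not. We leave open whether $\beta_n\asymp_pe_n$ for all multivariate targets.

## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.
- Agrawal, S. and Devanur, N. (2015). Fast algorithms for online stochastic convex programming. *SODA*.
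- Bertsekas, D. and Shreve, S. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.
- Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. arXiv:2205.03647.
- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- Breiman, L. (1996). Bagging predictors. *Machine Learning*.
- de Lara, L., González-Sanz, A., and Loubes, J.-M. (2021). A consistent extension of discrete optimal transport maps for machine learning applications. arXiv:2102.08644.
- Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.*
- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*.
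- Gu, Y., Cao, L., Zhao, B., Lei, L., and You, L. (2026). DISCOVER: A solver for distributional counterfactual explanations. arXiv:2603.16436.
- Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. (2016). Do prices coordinate markets? arXiv:1511.00925.
- Hundrieser, S., Staudt, T., and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.*
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Ndiaye, E. (2025). Beyond uncertainty sets: Leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146.
- Nietert, S. and Goldfeld, Z. (2025). Estimation of stochastic optimal transport maps. *NeurIPS*.
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
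- Rubin, D. (1981). The Bayesian bootstrap. *Ann. Statist.*
- Soloff, J., Barber, R. F., and Willett, R. (2024). Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511.
- Talagrand, M. (1994). The supremum of some canonical processes. *Amer. J. Math.*
- Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.
- Teng, Y. and Wang, Y. (2026). Learning anonymous pricing for online resource allocation. arXiv:2606.26651.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Wachter, S., Mittelstadt, B., and Russell, C. (2017). Counterfactual explanations without opening the black box. *Harvard J. Law & Technology*.
- Yin, S. and Kroer, C. (2022). Optimal efficiency-envy trade-off via optimal transport. arXiv:2209.15416.
- You, L., Cao, L., Nilsson, M., Zhao, B., and Lei, L. (2025). Distributional counterfactual explanations with optimal transport. *AISTATS*. arXiv:2401.13112.

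# Supplementary Materials

## A Related Work

DCE is due to You et al. (2025). Gu et al. (2026) remove the need for model gradients and retain the original certification rule. Both methods return an edited sample.

In optimal transport, de Lara et al. (2021) extend empirical maps consistently for the quadratic cost. Nietert and Goldfeld (2025) assess learned kernels by their cost and marginal error, with rates that depend on the ambient dimension. Hundrieser et al. (2024) show, for regular costs, that the transport *value* can be estimated at a rate governed by the simpler marginal. Theorem 5.1 has a similar flavor, but it concerns a policy, needs no regularity, and is two-sided for each target.

With finitely many outputs, our problem resembles allocation under capacity constraints. Such allocations can be learned through prices, with bounds that grow with the number of outputs (Hsu et al., 2016; Yin and Kroer, 2022; Teng and Wang, 2026). Online methods give bounds through the regret of a dual learner (Agrawal and Devanur, 2015). We know of no earlier characterization of the optimal error for each target.

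The ingredients of Algorithm 1 are established ideas. Inserting the test point into the optimization comes from transductive and conformal prediction. Ndiaye (2025) uses it for optimal assignments to obtain marginal guarantees. Guarantees of that type need not hold conditionally on the sample (Bian and Barber, 2023). Averaging over subsamples is bagging (Breiman, 1996), whose stability is studied by Soloff et al. (2024). The closest precursor of Proposition 3.1 is Aden-Ali et al. (2023), who aggregate leave-one-out predictors over prefixes to control a scalar loss.

Lemma B.1 is a metric-space substitute for comparisons between Wasserstein distances and negative Sobolev norms (Peyre, 2018). The comparison with exponential processes is Talagrand's.

## B Auxiliary Results: A Norm at Each Wasserstein Scale

Throughout, $G_j$ are independent standard exponential variables. The variables $\xi_j$ are independent with density $e^{-|t|}/2$. Thus $\xi_j$ has the law of $G_j-G_j'$, and also of $G_j$ with a random sign. We use three standard facts.

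**(F1)** Drawing independent pairs from an optimal coupling of $\mu$ and $\mu'$ gives $\mathbb EW_p^p(\mu_l,\mu'_l)\le W_p^p(\mu,\mu')$. The same holds with common independent random weights.

**(F2)** If $Z$ is a log-concave random vector and a seminorm satisfies $\mathbb P(|Z|_*\le1)\ge0.8$, then $\mathbb E|Z|_*$ is at most an absolute constant (Borell, 1974).

**(F3)** Suppose that a random vector $V\in\mathbb R^n$ satisfies
$$
\mathbb Ee^{\langle t,V\rangle}\le e^{|t|_2^2}\quad\text{whenever }|t|_\infty\le\tfrac12. \tag{2}
$$
Then $\big\||V|_*\big\|_{L^p}\le C\,\mathbb E|\xi|_*$ for every seminorm on $\mathbb R^n$.

To obtain (F3) from the literature, write $|v|_*=\sup_{t\in\mathcal T}\langle t,v\rangle$ with $\mathcal T$ symmetric. By (2),
$$
\mathbb P\big(|\langle t,V\rangle|>2\sqrt s\,|t|_2+2s|t|_\infty\big)\le2e^{-s}.
$$
Chaining bounds $\big\||V|_*\big\|_{L^p}$ by $C(\gamma_2(\mathcal T,\ell_2)+\gamma_1(\mathcal T,\ell_\infty))$, where $\gamma_1,\gamma_2$ are Talagrand's functionals (Dirksen, 2015, Theorem 3.5). This sum is at most an absolute constant times $\mathbb E\sup_{t\in\mathcal T}\langle t,\xi\rangle$ (Talagrand, 1994, 2021).

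For $\varepsilon>0$, let $\mathcal B=\{\mu:W_p(\mu,\nu)\le\varepsilon\}$. For a finite signed measure $\chi$, define
$$
\|\chi\|_\varepsilon=\inf\{L>0:\chi\in L(\mathcal B-\mathcal B)\}\in[0,\infty].
$$
The ball $\mathcal B$ is convex, and it is weakly compact because $\mathcal Y$ is proper. By the bipolar theorem, $\|\chi\|_\varepsilon$ is a supremum of $|\int f\,d\chi|$ over a fixed countable subset of $C_0(\mathcal Y)$. It is therefore measurable and obeys Jensen's inequality and the contraction principle for symmetric sums.

**Lemma B.1.** *Every probability measure $\mu$ satisfies*
$$
\|\mu-\nu\|_\varepsilon\le\max\{1,\varepsilon^{-p}W_p^p(\mu,\nu)\},\qquad
W_p(\mu,\nu)\le2p\varepsilon\,(1+\|\mu-\nu\|_\varepsilon).
$$

*Proof.* If $L$ is the maximum in the first bound and is finite, convexity of $W_p^p$ gives $\nu+(\mu-\nu)/L\in\mathcal B$.

For the second bound, suppose $\mu-\nu=L(\omega-\omega')$ with $\omega,\omega'\in\mathcal B$. Then $\mu\le\nu+L\omega$ has a finite $p$-th moment. Put $t=1/(1+L)$ and $\tilde\mu=t\mu+(1-t)\nu$. The measure
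$$
t\mu+(1-t)\omega'=t\nu+(1-t)\omega
$$
is within $\varepsilon$ of both $\tilde\mu$ and $\nu$. Also,
$$
W_p(\mu,\tilde\mu)\le(1-t)^{1/p}W_p(\mu,\nu)\le(1-t/p)W_p(\mu,\nu).
$$
The triangle inequality gives $(t/p)W_p(\mu,\nu)\le2\varepsilon$. ∎

By the definition of $\beta_n$, there are deterministic points $y_1,\dots,y_n$ with $\mathbb EW_p(\sum_jD_j\delta_{y_j},\nu)\le\beta_n$. Fix them. For a probability vector $q$, write $\nu[q]=\sum_jq_j\delta_{y_j}$, and let $u=(1/n,\dots,1/n)$.

**Lemma B.2.** *Let $q$ be a random probability vector and let $l\ge n/2$. If $V=l(q-u)$ satisfies (2), then $\|W_p(\nu[q],\nu)\|_{L^p}\le C\beta_n$. In particular,*
$$
W_p(\nu[u],\nu)\le C\beta_n,\qquad e_l\le C\beta_n\quad(n/2\le l\le n). \tag{3}
$$

*Proof.* Take $\varepsilon>10\beta_n$ and put $|v|_*=\|\sum_jv_j(\delta_{y_j}-\nu[u])\|_\varepsilon$. Markov's inequality gives $\mathbb P(\nu[D]\in\mathcal B)\ge0.9$. For an independent copy $D'$, it follows that $\mathbb P(|D-D'|_*\le1)\ge0.8$.

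Hence $|\cdot|_*$ is finite on the zero-sum hyperplane. It vanishes on constant vectors, so it is a finite seminorm. Since $D-D'$ is log-concave, (F2) and Jensen's inequality give
$$
\mathbb E|D|_*=\mathbb E|D-u|_*\le\mathbb E|D-D'|_*\le C.
$$
Some realization therefore has both $\nu[D]\in\mathcal B$ and $|D|_*\le C$. This shows that $\|\nu[u]-\nu\|_\varepsilon\le C$.

The vector $G$ has the law of $D$ times an independent scalar of mean $n$. Thus $\mathbb E|\xi|_*\le2\mathbb E|G|_*\le Cn$, and (F3) yields $\big\||q-u|_*\big\|_{L^p}\le C$. Consequently $\|\nu[q]-\nu\|_\varepsilon$ has $L^p$ norm at most $C$. Apply Lemma B.1 and let $\varepsilon\downarrow10\beta_n$.

The first bound in (3) is the case $q=u$. For the second, let $q$ be the empirical frequencies of $l$ uniform draws from $[n]$. The inequality $e^x\le1+x+x^2$ on $[-\frac12,\frac12]$ gives (2). By (F1),
$$
e_l\le W_p(\nu,\nu[u])+\|W_p(\nu[q],\nu)\|_{L^p}\le C\beta_n.\qquad∎
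$$

## C Proofs of Proposition 3.1 and Theorem 3.2: Extending Any Solver

*Proof of Proposition 3.1.* Draw $(T,i)$ as in Algorithm 1, independently of $S$. Let $K_{T,i}$ be the policy that always uses this tuple and position, and put $\pi^\circ=P\otimes K_{T,i}$. Then $\mathbb E[\pi^\circ\mid S]=\hat\pi$.

For each of the $k$ indices $j\notin T$, independently draw $Z_j\sim K_{T,i}(X_j,\cdot)$. Given $T$, $i$ and $(X_j)_{j\in T}$, these pairs $(X_j,Z_j)$ are independent with law $\pi^\circ$. Let $\pi_k^\circ$ be their empirical measure.

Inserting a uniform $j\notin T$ at position $i$ of $T$ produces a uniform ordered $m$-tuple that is independent of $i$. Therefore $\mathbb E[\pi^\circ_k\mid S]=\bar\pi$. The argument is unchanged when $Z_j$ carries a label. ∎

*Proof of Theorem 3.2, Part 1.* Assume that the right-hand side is finite. For each $\mathbf x$, choose an optimal coupling of $\mu[\mathbf x]$ with the uniform law on $[n]$ for the cost $\rho(y,y_j)^p$. This can be done measurably (Villani, 2009, Corollary 5.22).

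Attach to each counterfactual $z$ a label $j$ drawn from this coupling conditionally on $y=b(z)$. The labels serve only the analysis and do not change the policy. Every in-sample plan has label law $u$, and hence so does $\bar\pi$. Let $\hat q,q^\circ,q^\circ_k$ be the label laws of $\hat\pi,\pi^\circ,\pi_k^\circ$.

Let $|t|_\infty\le\frac12$, and write $t^2$ for the coordinatewise square. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, conditional independence gives
$$
\mathbb E\exp\big(k\langle q^\circ_k,t-t^2\rangle-k\langle q^\circ,t\rangle\big)\le1.
$$
By Proposition 3.1 and Jensen's inequality, the same bound holds with $(u,\hat q)$ in place of $(q_k^\circ,q^\circ)$. That is,
$$
\mathbb Ee^{k\langle t,u-\hat q\rangle}\le e^{k|t|_2^2/n}\le e^{|t|_2^2}.
$$
Replacing $t$ by $-t$ and applying Lemma B.2 gives $\|W_p(\nu[\hat q],\nu)\|_{L^p}\le C\beta_n$.

Proposition 3.1 also gives $\mathbb E\hat\pi=\mathbb E\bar\pi$. Hence
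$$
\mathbb EW_p^p(\hat\mu,\nu[\hat q])\le\mathbb E\int\rho(b(z),y_j)^p\,d\hat\pi
=\mathbb EW_p^p(\mu[X_1,\dots,X_m],\nu[u]).
$$
Minkowski's inequality and (3) complete the proof. ∎

*Proof of Theorem 3.2, Part 2.* Let $\hat\Delta$ be the supremum in the statement, and let $\Delta^\circ$ be the corresponding quantity for $(\pi^\circ,\pi_k^\circ)$. Massart (1990) gives $\mathbb P(2k(\Delta^\circ)^2>s)\le2e^{-s}$. For $s\ge1$, Proposition 3.1 and Jensen's inequality imply
$$
\mathbb P(2k\hat\Delta^2>s)\le\mathbb E(2k\hat\Delta^2-s+1)_+\le\mathbb E(2k(\Delta^\circ)^2-s+1)_+\le2e^{1-s}.
$$
Take $s=\log(2e/\alpha)$ and use $2k\ge n$. ∎

## D Proof of Theorem 4.1: Proximity Constraints

**Lemma D.1.** *There is a jointly convex $\Psi$, satisfying Jensen's inequality, such that $|\Phi(\pi)-\Phi(\pi')|^2\le\Psi(\pi,\pi')$ and $\mathbb E\Psi(\pi,\pi_l)\le C/l$ for all $\pi,\pi',l$.*

*Proof.* Let $\mu,\mu',\lambda$ be laws on the unit ball. Let $F_\theta,Q_\theta$ be the distribution and quantile functions of $\sqrt d\langle\theta,z\rangle$ under $\mu$. Use primes for $\mu'$, and let $R_\theta$ be the quantile function under $\lambda$. The quantile formula for $W_2$ gives
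$$
d\,SW_2^2(\mu,\lambda)-d\,SW_2^2(\mu',\lambda)=\int|z|^2d(\mu-\mu')-2\int\!\!\int_0^1(Q_\theta-Q'_\theta)R_\theta\,dt\,d\sigma .
$$

Put $r_\theta^4=\int_0^1R_\theta^4\,dt$. The fourth moment of $\sigma$ gives $\int r_\theta^4\,d\sigma\le3$. By monotonicity, $|R_\theta(t)|\le r_\theta h(t)$, where $h(t)=t^{-1/4}+(1-t)^{-1/4}$. Fubini's theorem and $|x^{3/4}-1|\le|x-1|$ yield
$$
\int_0^1|Q_\theta-Q_\theta'|h\,dt=\int_{\mathbb R}\Big|\int_{F_\theta(s)}^{F'_\theta(s)}h\,dt\Big|\,ds\le\frac83\int_{\mathbb R}\frac{|F_\theta-F'_\theta|}{(F_\theta(1-F_\theta))^{1/4}}\,ds.
$$
Here $0/0=0$, and $x/0=\infty$ for $x>0$. By Cauchy–Schwarz, the square of the difference in the first display is at most
$$
\Psi_0(\mu,\mu')=2\Big(\int|z|^2d(\mu-\mu')\Big)^2+C\iint\frac{(F_\theta-F_\theta')^2}{\sqrt{F_\theta(1-F_\theta)}}(1+s^2)\,ds\,d\sigma .
$$
The integrand is jointly convex, because $x^2/y$ is convex and nonincreasing in $y$, while $\sqrt{F(1-F)}$ is concave.

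For $\mu'=\mu_l$ we have $\mathbb E(F_\theta-F_\theta')^2=F_\theta(1-F_\theta)/l$. The spherical cap bound gives $\int F_\theta(s)(1-F_\theta(s))\,d\sigma\le2e^{-s^2/2}$. Hence $\mathbb E\Psi_0(\mu,\mu_l)\le C/l$. Now take
$$
\Psi(\pi,\pi')=2\sum_{i=1}^2\Psi_0(\pi^{(i)},\pi'^{(i)})+\Big(\int c\,d(\pi-\pi')\Big)^2.\qquad∎
$$

*Proof of Theorem 4.1.* Let $K^*$ solve (1), with laws $\pi^*$ and $\mu^*$. Applying it independently to $X_1,\dots,X_m$ gives an admissible in-sample plan $\pi_m^*$. Lemma D.1 gives $\mathbb E\Phi(\pi_m^*)_+^2\le C/n$.

Couple the outputs to independent draws from $\nu$ as in (F1). Let $\bar a$ be their average squared displacement, so that $a=\mathbb E\bar a\le U_y$. Then $W_2(\mu^*_m,\nu)\le\sqrt{\bar a}+W_2(\nu_m,\nu)$. If $a=0$, then $\bar a=0$. Otherwise $U_y>0$, and the diameter assumption gives
$$
\mathbb E(\sqrt{\bar a}-\sqrt a)^2\le\operatorname{Var}(\bar a)/a\le1/m.
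$$
Together with (3), these bounds show that $\mathbb EJ\le C$ for the plan $\pi^*_m$. The same therefore holds for the solver's plan.

Since $W_2(\mu[\mathbf x],\nu)\le\sqrt{U_y}+\gamma\sqrt J$, Theorem 3.2 gives the output bound. Convexity gives $\mathbb E\Phi(\bar\pi)_+^2\le C/n$. Finally, Proposition 3.1 and Lemma D.1 give
$$
\mathbb E|\Phi(\hat\pi)-\Phi(\bar\pi)|^2\le\mathbb E\Psi(\hat\pi,\bar\pi)\le\mathbb E\Psi(\pi^\circ,\pi_k^\circ)\le C/k.\qquad∎
$$

## E Proof of Theorem 5.1: The Minimax Rate

### E.1 Upper Bound

Fix any policy $K$ and apply it independently to $X_1,\dots,X_m$. This gives an admissible in-sample plan. By (F1), its output distance to $\nu$ has $L^p$ norm at most $W_p(\mu_K,\nu)+e_m$. The solver does at most $\eta$ worse. Part 1 follows from Theorem 3.2 and (3), and letting $\eta\downarrow0$ gives $M_n(\nu)\le C\beta_n$.

### E.2 Lower Bound

Let $\mathcal X=\mathcal Y^2\cup\{\star\}$. Put $b(y,y')=y$, choose $b(\star)$ arbitrarily, and set
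$$
A(y,y')=\{(y,y'),(y',y)\},\qquad A(\star)=\mathcal X .
$$
An individual $(y,y')$ can obtain either of two outputs. The individual $(y,y)$ is immutable, and $\star$ can obtain any output.

Suppose that a learner has error at most $\varepsilon>0$ on every feasible population. We show that $\beta_n\le C\varepsilon$. Write $\|\cdot\|=\|\cdot\|_\varepsilon$, and let $\hat\mu$ now denote this learner's output law. By Lemma B.1,
$$
\mathbb E\|\hat\mu-\nu\|\le2\quad\text{on every feasible population.} \tag{4}
$$

**Step 1: Unobserved mixture components.** Let $\Lambda=\mathcal Y\cup\{\varnothing\}$ carry the law $\lambda=\frac12\nu+\frac12\delta_\varnothing$. Let $(P_\ell)_{\ell\in\Lambda}$ be any measurable family of feasible populations.

Put $N=23n$. Draw labels $L_1,\dots,L_N$ independently from $\lambda$, and independent weights $\tilde D$ uniformly from the simplex in $\mathbb R^N$. Run the learner on
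$$
P=\sum_{j=1}^N\tilde D_jP_{L_j}.
$$
This population is feasible: mix the feasible joint laws and disintegrate. Let $\hat\kappa(\ell)$ be the output law of the learned policy on $P_\ell$, and put $\kappa(\ell)=\mathbb E\hat\kappa(\ell)$. We claim that, for independent $\ell_j,\ell_j'\sim\lambda$,
$$
\mathbb E\Big\|\sum_{j=1}^n\xi_j\big(\kappa(\ell_j)-\kappa(\ell_j')\big)\Big\|\le96n. \tag{5}
$$

Generate each observation by first drawing its component index from $\tilde D$. Let $n_j$ count the occurrences of index $j$. Let $\mathcal G$ be generated by these indices, their labels, the sample and the learner's randomness. Given $\mathcal G$:

- the function $\hat\kappa$ is fixed;
- $\tilde D$ is Dirichlet with parameters $1+n_j$;
- the unobserved labels are independent with law $\lambda$, and are independent of $\tilde D$.

Arrange the first $2n$ unobserved indices in pairs $(i_j,i'_j)$. Swapping the weights within all pairs preserves the conditional law of $\hat\mu=\sum_j\tilde D_j\hat\kappa(L_j)$. Subtracting the two versions and using (4) gives
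$$
\mathbb E\Big\|\sum_{j=1}^n(\tilde D_{i_j}-\tilde D_{i_j'})\big(\hat\kappa(L_{i_j})-\hat\kappa(L_{i'_j})\big)\Big\|\le4 .
$$
Multiply by an independent Gamma variable of shape $N+n=24n$ and scale $1$. Given $\mathcal G$, the unobserved weights become independent standard exponentials, so their differences become the $\xi_j$. These differences and the paired labels are jointly independent of $\mathcal G$. Averaging over $\mathcal G$ by Jensen's inequality proves (5).

**Step 2: Two families of populations.** In both families, $P_\varnothing$ is the law of $(y,y)$ with $y\sim\nu$. Hence $\kappa(\varnothing)=\nu$.

In the first family, $P_z$ is the law of the pair $z,y$ in uniformly random order, where $y\sim\nu$. It is feasible, because always choosing $y$ produces $\nu$. The point $z$ is a decoy.

For $z\ne y$, let $\hat a(z,y)$ be the probability that the learned policy outputs $z$ from this randomly ordered pair. Set $\hat a(y,y)=\frac12$, so that $\hat a(z,y)+\hat a(y,z)=1$ everywhere. Define
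$$
\hat w(z)=\int\hat a(z,y)\,d\nu(y),\qquad a=\mathbb E\hat a,\qquad w=\mathbb E\hat w .
$$
The averaged output law for this family is
$$
\kappa_1(z)=w(z)\delta_z+a(\cdot,z)\,\nu .
$$

The second family is designed to cancel the last term. To generate $P'_z$, draw $y\sim\nu$, return $(y,y)$ with probability $a(y,z)$, and return $\star$ otherwise. This population is feasible, because $\star$ can be assigned the conditional law of $y$ given $\star$.

The mass of $\star$ is $\int(1-a(y,z))\,d\nu(y)=w(z)$. Hence
$$
\kappa_2(z)=w(z)\zeta+a(\cdot,z)\,\nu,
$$
where $\zeta$ is the expected output law assigned to $\star$ in the second experiment.

Put $v=\kappa_1-\kappa_2$. Then $v(z)=w(z)(\delta_z-\zeta)$ and $v(\varnothing)=0$. Applying (5) to both families gives
$$
\mathbb E\Big\|\sum_{j=1}^n\xi_j\big(v(\ell_j)-v(\ell_j')\big)\Big\|\le192n.
$$
By the contraction principle, we may delete the terms with $\ell'_j\ne\varnothing$. What remains has the law of $\sum_j\xi_j\eta_jv(Y_j)$, with independent $Y_j\sim\nu$ and $\eta_j\sim\operatorname{Bernoulli}(1/4)$. Averaging over the $\eta_j$ yields
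$$
\mathbb E\Big\|\sum_{j=1}^n\xi_j\,w(Y_j)(\delta_{Y_j}-\zeta)\Big\|\le Cn. \tag{6}
$$

**Step 3: Moving the target to where $w$ is large.** Inequality (6) says little where $w$ is small. Put $H=\{w\ge1/8\}$. We construct a probability measure $\nu'$ with
$$
\nu'\le8\,\nu|_H,\qquad W_p(\nu',\nu)\le4p\varepsilon. \tag{7}
$$

Let $\bar\mu=\mathbb E\hat\mu$ in the first experiment. Convexity gives $W_p(\bar\mu,\nu)\le\varepsilon$. We bound the density of $\bar\mu$ by treating observed and unobserved components separately.

The observed components have expected total weight at most $2n/(N+n)=1/12$. Each satisfies $\hat\kappa(L_j)\le\nu+\mathbf 1_{\{L_j\ne\varnothing\}}\delta_{L_j}$. The labels are independent of the weights and sampled indices, so these components contribute at most $\frac1{12}\cdot\frac32\nu=\nu/8$ to $\bar\mu$.

Given $\mathcal G$, the unobserved components contribute in expectation at most $\int\hat\kappa\,d\lambda=(\frac12+\hat w)\nu$. Therefore $\bar\mu\le(\frac58+w)\nu$. In particular,
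$$
\bar\mu|_{H^c}\le\tfrac34\nu,\qquad \bar\mu|_H\le2\nu|_H.
$$

Let $\Gamma$ be the kernel of an optimal coupling from $\nu$ to $\bar\mu$. Start a Markov chain with law $\nu$ and transition kernel $\Gamma$, and stop it at its first visit to $H$ at a positive time. The mass still moving at time $t$ is given by $\omega_0=\nu$ and $\omega_{t+1}=(\omega_t\Gamma)|_{H^c}$. Induction gives $\omega_t\le(3/4)^t\nu$.

The chain thus stops almost surely, and its final law satisfies
$$
\nu'=\sum_{t\ge0}(\omega_t\Gamma)|_H\le\sum_{t\ge0}(3/4)^t\,\bar\mu|_H\le8\nu|_H.
$$
The displacement in step $t+1$ has $L^p$ norm at most $(3/4)^{t/p}\varepsilon$. These bounds sum to at most $4p\varepsilon$, which proves (7).

**Step 4: Recovering the Bayesian bootstrap.** Let $f=d\nu'/d\nu\le8\cdot\mathbf 1_H$. Keeping $Y_j\sim\nu$ with probability $f(Y_j)/8$ is equivalent in law to keeping $Y_j'\sim\nu'$ with probability $1/8$, independently of its value.

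In the first description, the indicator of keeping $Y_j$ is at most $8w(Y_j)$. Apply the contraction principle to (6), pass to the second description, and average over the indicators. This gives
$$
\mathbb E\Big\|\sum_{j=1}^n\xi_j(\delta_{Y_j'}-\zeta)\Big\|\le Cn .
$$
Symmetrization now yields
$$
\mathbb E\Big\|\sum_jD_j\delta_{Y'_j}-\nu'\Big\|=\frac1n\mathbb E\Big\|\sum_jG_j(\delta_{Y_j'}-\nu')\Big\|\le\frac2n\mathbb E\Big\|\sum_j\xi_j(\delta_{Y'_j}-\zeta)\Big\|\le C.
$$

By (7) and Lemma B.1, $\|\nu'-\nu\|\le(4p)^p$. The other half of Lemma B.1 then gives $\mathbb EW_p(\sum_jD_j\delta_{Y'_j},\nu)\le C\varepsilon$. Finally, (F1) and (7) allow us to replace $Y_j'$ by $Y_j$ at an additional cost of $4p\varepsilon$. Hence $\beta_n\le C\varepsilon$. ∎

## F Proof of Proposition 5.2: Evaluating the Benchmark

The lower bound is contained in (3).

For the upper bounds, order the weights as $D_{(1)}\ge\dots\ge D_{(n)}$ and put $D_{(n+1)}=0$. Summation by parts shows that $\nu_n^D$ has the law of
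$$
\sum_{l=1}^n\lambda_l\nu_l,\qquad\lambda_l=l(D_{(l)}-D_{(l+1)}),
$$
where the nested empirical measures $\nu_l$ are independent of the probability vector $(\lambda_l)$. Since $\mathbb ED_{(l)}=n^{-1}\sum_{i=l}^n1/i$, we have $\mathbb E\lambda_l=1/n$. Convexity gives $\beta_n^p\le n^{-1}\sum_le_l^p$.

Next take $\varepsilon=e_n$, which is positive unless $\nu$ is a point mass, a trivial case. Lemma B.1 gives $\mathbb E\|\nu_n-\nu\|_\varepsilon\le2$. Conditioning on the first $l$ draws gives $\mathbb E\|\nu_l-\nu\|_\varepsilon\le2n/l$. Hence $\mathbb E\|\nu_n^D-\nu\|_\varepsilon\le2\sum_{l\le n}1/l$, and Lemma B.1 yields the logarithmic bound.

Finally let $\mathcal Y\subseteq\mathbb R$. Condition on $Y_{(1)}\le\dots\le Y_{(n)}$, and let $Q$ be the quantile function of $\nu_n$. The weights are the spacings of $n-1$ uniform variables. The $t$-quantile of $\nu_n^D$ therefore uses index $j$ with probability
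$$
h_j(t)=\binom{n-1}{j-1}t^{j-1}(1-t)^{n-j}.
$$
The function $nh_j$ is also the density of the $j$-th order statistic of $n$ uniform variables. If $\nu_n^*$ is the empirical measure of $n$ draws from $\nu_n$, it follows that
$$
\mathbb E\big[W_p^p(\nu_n^D,\nu_n)\mid\nu_n\big]=\sum_j\int_0^1|Y_{(j)}-Q(t)|^ph_j(t)\,dt=\mathbb E\big[W_p^p(\nu_n^*,\nu_n)\mid\nu_n\big].
$$
By (F1), applied conditionally, $\nu_n^*$ can be coupled to a fresh $n$-point empirical measure of $\nu$ at $L^p$ distance at most $e_n$. Thus $\|W_p(\nu_n^*,\nu_n)\|_{L^p}\le3e_n$, and so $\beta_n\le4e_n$. ∎
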